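# A classification of semidefinite constraints with norm-independent least violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least shift that makes an infeasible semidefinite program feasible usually depends on the norm in which it is measured. We determine all constraints whose least shift is the same in every unitarily invariant norm, whatever the constant term. For convex constraints, agreement of any two Schatten norms already forces agreement of all these norms. The constraints with this property are built from a Jordan algebra, a submodular function of its eigenvalues, a translation, and an arbitrary closed convex set in each factor of rank two. In particular, a linear matrix inequality has the property exactly when its Farkas multipliers span a Jordan algebra. For one block of order at least three on a compact domain, the set of feasible shifts must be a translate of a set defined by eigenvalue majorization.

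## 1 Introduction

This paper concerns the possibly infeasible nonlinear semidefinite programming (NSDP) problem

$$\min_{x\in\Omega}\ f(x)\qquad \text{s.t.}\quad G(x)+A\preceq 0. \tag{1}$$

Here $\mathcal V\subseteq\mathcal S^m$ is the space of real symmetric block-diagonal matrices with prescribed block sizes, $G:\Omega\to\mathcal V$, and $A\in\mathcal V$. A single block is allowed, and blocks of order one are scalar inequalities. The nonempty set $\Omega\subseteq\mathbb R^n$ holds the constraints that may not be violated, including any equalities. When (1) is infeasible, one can solve instead the shifted problem

$$\min_{x\in\Omega}\ f(x)\qquad \text{s.t.}\quad G(x)+A\preceq S, \tag{2}$$

where $S$ is a least shift that restores feasibility.

Several meanings of "least" are in use. The SQP methods of [1, 2] measure infeasibility in the $\ell_1$-norm. Chiche and Gilbert [3] and Dai and Zhang [4, 5] use the Euclidean norm, which for matrices is the Frobenius norm. The SQP-type method of Fu and Chen [6] for NSDP shifts by the least multiple of the identity, which amounts to the spectral norm.

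The choice matters. For their second test problem, Fu and Chen list three different least-violation points, $(0,0)$, $(-1/5,0)$ and $(-1/3,0)$, one for each of these measures. Their example suggests the question studied here: *for which constraints is the least shift independent of the norm, for every constant term $A$?*

For vectors, a closely related question has been answered. The minimum-norm point of the base polyhedron of a submodular function is its least majorized element [7, 8]. Conversely, results of Kruglyak and Setterqvist [9] and of Kirisits, Setterqvist and Scherzer [10, Prop. 2.5] show that a compact convex subset of $\mathbb R^m$ is a base polyhedron if each of its translates has a least majorized element.

For matrices, many particular nearness problems have one solution for all unitarily invariant norms. The low-rank approximation problem [11] is the classical case, and [12] treats sets invariant under a group. Noferini and Poloni [13, Thm. 2.14] study the property for general closed sets, and show that the common nearest point is always unique exactly when the set is also convex.

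To our knowledge, three problems remain: 1) whether two norms suffice to test the property; 2) what replaces base polyhedra when the matrices do not commute; and 3) what happens for unbounded sets, such as those arising from linear matrix inequalities. We settle them for the feasible shifts of (1).

- **Two norms decide.** If the feasible shifts form a convex set and two distinct Schatten norms have a common least shift for every $A$, then so do all unitarily invariant norms (Theorem 8).
- **Classification.** We list all constraints with a unique norm-independent least shift. No smoothness, convexity, boundedness or constraint qualification is assumed (Theorem 15).
- **Linear matrix inequalities.** The criterion is that the span of the Farkas multipliers be closed under squaring (Corollary 16).
- **Rigidity.** Take one block of order $m\ge3$, a compact $\Omega$ and a Lipschitz $G$. Unless one point minimizes $G$ in the order $\preceq$, the property requires $n\ge m(m+1)/2-1$. This bound is sharp (Corollary 17).

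Section 2 fixes notation and recalls the results we use. Section 3 describes the standard form that appears in the classification. Section 4 characterizes when the least shift is well defined, and Section 5 proves the classification. Examples follow in Section 6, and Section 7 concludes.

## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $\mathcal V_+=\{Y\in\mathcal V:Y\succeq0\}$. The eigenvalues of $Y$ are $\lambda_1(Y)\ge\dots\ge\lambda_m(Y)$, its positive part is $[Y]_+$, and its Schatten norms are $\|Y\|_p$, $1\le p\le\infty$. The conjugate exponent of $p$ is $p'$.

Projections are always orthogonal. The meet $P\wedge Q$ and the join $P\vee Q$ project onto the intersection and the sum of the ranges. Sublinear functions take values in $\mathbb R\cup\{+\infty\}$ and vanish at $0$, and "closed" means lower semicontinuous. We use standard convex analysis [14] and the majorization theorems of Ky Fan and Lidskii [15].

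Define
$$\mathcal D:=\operatorname{cl}\{Z\in\mathcal V:\ G(x)+Z\preceq0\ \text{for some }x\in\Omega\}.$$
A *shift* for $A$ is an element $S$ of $A-\mathcal D$. Equivalently, $G(x)+A\preceq S+\epsilon I$ is solvable for every $\epsilon>0$. If $\Omega$ is compact and $G$ is continuous, one may take $\epsilon=0$.

Every norm has a least shift. For $\|\cdot\|_2$ it is the shift used in [5]. For $\|\cdot\|_\infty$, one least shift is $tI$ with $t=\inf_x\max\{0,\lambda_1(G(x)+A)\}$, which is the global version of the shift used in [6].

**Definition 1.** The constraint $G$ is *norm-independent* if, for every $A\in\mathcal V$, exactly one shift is least in all unitarily invariant norms.

For a nonempty set $\mathcal E\subseteq\mathcal V$, put
$$\sigma_{\mathcal E}(Y):=\sup_{Z\in\mathcal E}\langle Y,Z\rangle\quad\text{if }Y\succeq0,\qquad \sigma_{\mathcal E}(Y):=+\infty\quad\text{otherwise}.$$
This function is closed and sublinear. Since $\mathcal D-\mathcal V_+=\mathcal D$, the function $\sigma_{\mathcal D}$ is the support function of $\mathcal D$, and
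$$\sigma_{\mathcal D}(Y)=-\inf_{x\in\Omega}\langle Y,G(x)\rangle,\qquad Y\succeq0.$$

Let $P_t(Y)$ be the projection onto the eigenvectors of $Y$ with eigenvalue greater than $t$. For $Y\succeq0$ we have $Y=\int_0^\infty P_t(Y)\,dt$, and the integral is a finite positive combination.

**Definition 2.** A sublinear function $\sigma$ on $\mathcal V$ with domain in $\mathcal V_+$ is a *Choquet function* if
$$\sigma(Y)=\int_0^\infty\sigma(P_t(Y))\,dt\qquad\text{for all }Y\in\mathcal V_+. \tag{3}$$

Equivalently, $\sigma(\sum c_jP_j)=\sum c_j\sigma(P_j)$ for every chain of projections $P_j\in\mathcal V$ and all $c_j>0$. Integrals of the form (3) for operators are studied in [16].

If $H\neq0$ is a projection and $Y=HYH$, there is a unique representation
$$Y=c_0H+\sum_{j\ge1}c_jQ_j,\qquad c_0\in\mathbb R,\quad c_j>0, \tag{4}$$
in which the $Q_j$ form a strictly increasing chain of projections strictly between $0$ and $H$. We call them the *layers* of $Y$ relative to $H$.

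A *Jordan algebra* in $\mathcal V$ is a subspace $\mathcal J$ closed under squaring. We recall its structure from [17]. It contains $P_t(Y)$ for $Y\in\mathcal J$ and $t\ge0$. It is a direct sum of simple factors $\mathcal J_1,\dots,\mathcal J_\ell$, whose units $E_i$ are mutually orthogonal projections. We write $Y_i=E_iY$.

A *frame* of $\mathcal J_i$ is a decomposition $E_i=u_1+\dots+u_{r_i}$ into minimal projections of $\mathcal J_i$, and $r_i$ is the *rank* of the factor. Every element of $\mathcal J_i$ is a linear combination of some frame. The coefficients are its *Jordan eigenvalues*. They are its eigenvalues on the range of $E_i$, with all multiplicities divided by the same integer. For a projection $Q\in\mathcal J_i$, we let $\operatorname{rk}Q$ be the number of Jordan eigenvalues equal to one. We call $Q$ *proper* if $Q\ne0,E_i$.

There are three kinds of factors.

- If $r_i=1$, then $\mathcal J_i=\mathbb RE_i$.
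- If $r_i=2$, then $\mathcal J_i=\mathbb RE_i\oplus\mathcal J_i^0$, where the traceless part $\mathcal J_i^0$ has dimension at least two. We write $Y^0$ for the traceless part of $Y\in\mathcal J_i$. The proper projections are $E_i/2+y$, with $y$ on a sphere about $0$ in $\mathcal J_i^0$.
- If $r_i\ge3$, then $\mathcal J_i$ is isomorphic to the Hermitian matrices of order $r_i$ over the reals, the complex numbers or the quaternions.

In each case, a connected compact Lie group $\Gamma_i$ of automorphisms of $\mathcal J_i$ acts transitively on ordered frames.

We use **Gleason's theorem** in the following form. *If $r_i\ge3$, a bounded real function on the minimal projections of $\mathcal J_i$ that has the same sum over all frames is the restriction of a linear function.* See [18] for the real and complex cases and [19] for the quaternionic case.

## 3 Description of the standard form

Let $\mathcal J\subseteq\mathcal V$ be a Jordan algebra. Let $N$ be a disjoint union of sets $N_1,\dots,N_\ell$ with $|N_i|=r_i$. For $Y\in\mathcal J$, the vector $\lambda^{\mathcal J}(Y)\in\mathbb R^N$ lists the Jordan eigenvalues of $Y_i$ in the positions $N_i$, in nonincreasing order.

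A function $F:2^N\to\mathbb R\cup\{+\infty\}$ is *admissible* if $F(\emptyset)=0$, $F(N)<\infty$, the value $F(U)$ depends only on the numbers $|U\cap N_i|$, and $F$ is submodular:
$$F(U\cap U')+F(U\cup U')\le F(U)+F(U').$$
Its Lovász extension is $\widehat F(y)=\int_0^\infty F(\{j:y_j>t\})\,dt$ for $y\ge0$. The greedy theorem for submodular systems [20] states that
$$\widehat F(y)=\sup\Big\{b^Ty:\ \sum_{j\in U}b_j\le F(U)\ \text{for all }U\subseteq N\Big\}. \tag{5}$$

**Definition 3.** A function $\sigma$ on $\mathcal V$ has *standard form* if there are a Jordan algebra $\mathcal J\subseteq\mathcal V$, an admissible $F$, a matrix $Z_0\in\mathcal V$, and closed sublinear functions $\kappa_i$ on $\mathcal J_i^0$ for the factors of rank two, such that
$$\sigma(Y)=\begin{cases}\displaystyle\langle Z_0,Y\rangle+\widehat F(\lambda^{\mathcal J}(Y))+\sum_{i:\,r_i=2}\kappa_i(Y_i^0),&Y\in\mathcal J,\ Y\succeq0,\\[2mm]+\infty,&\text{otherwise}.\end{cases} \tag{6}$$

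Support functions add when sets are added. Thus $Z_0$ is a translation, $F$ bounds sums of Jordan eigenvalues, and $\kappa_i$ contributes an arbitrary nonempty closed convex subset of $\mathcal J_i^0$. The next lemma is the easy half of the classification.

**Lemma 4.** *A function of standard form is a closed Choquet function.*

*Proof.* The polyhedron in (5) is invariant under permutations within each $N_i$. For $y=\lambda^{\mathcal J}(Y)$, the supremum may therefore be restricted to vectors $b$ that are nonincreasing on each $N_i$. For such $b$, the map $Y\mapsto b^T\lambda^{\mathcal J}(Y)$ is continuous and sublinear by Ky Fan's maximum principle. Hence $\sigma$ is closed and sublinear.

If $Y\succeq0$ is not in $\mathcal J$, some $P_t(Y)$ with $t\ge0$ is not in $\mathcal J$, and both sides of (3) are infinite. If $Y\in\mathcal J$, the first two terms of (6) satisfy (3) by definition. For the last term, write $Y_i=au+b(E_i-u)$ with $u$ proper and $a\ge b\ge0$. The traceless part of $P_t(Y)_i$ is $u^0$ for $b\le t<a$ and zero otherwise. Since $Y_i^0=(a-b)u^0$, this term also satisfies (3). ∎

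## 4 Well-definedness of the least shift

In this section $\mathcal E\subseteq\mathcal V$ is nonempty, closed and convex. The first two lemmas use the following hypothesis.

**Assumption A.** There are $1\le p<q\le\infty$ such that, for every $A\in\mathcal V$, some element of $A-\mathcal E$ is least in both $\|\cdot\|_p$ and $\|\cdot\|_q$.

Call a pair $(Y_1,Y_2)$ of nonzero matrices in $\mathcal V_+$ *forced* if it is the only solution $(X_1,X_2)\in\mathcal V^2$ of
$$X_1+X_2=Y_1+Y_2,\qquad\|X_1\|_{p'}\le\|Y_1\|_{p'},\qquad\|X_2\|_{q'}\le\|Y_2\|_{q'}. \tag{7}$$

**Lemma 5.** *Under Assumption A, every forced pair satisfies $\sigma_{\mathcal E}(Y_1+Y_2)=\sigma_{\mathcal E}(Y_1)+\sigma_{\mathcal E}(Y_2)$.*

*Proof.* Put $a=\|Y_1\|_{p'}$ and $b=\|Y_2\|_{q'}$. Let $d_1$, $d_2$ and $d$ be the distances to $\mathcal E$ in the norms $a\|\cdot\|_p$, $b\|\cdot\|_q$ and their sum. These are finite convex functions, and Assumption A gives $d=d_1+d_2$.

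The conjugate of the distance to $\mathcal E$ in a norm equals the support function of $\mathcal E$ on the dual unit ball, and $+\infty$ outside it. The three dual balls are $\{\|X\|_{p'}\le a\}$, $\{\|X\|_{q'}\le b\}$ and their Minkowski sum. By [14, Thm. 16.4], $d^*$ is the infimal convolution of $d_1^*$ and $d_2^*$. At $Y_1+Y_2$, the infimum runs over the solutions of (7), and there is only one. ∎

The next lemma finds enough forced pairs to determine $\sigma_{\mathcal E}$ from its values on projections. Its first case uses the truncation familiar from interpolation between $L^1$ and $L^\infty$.

**Lemma 6.** *Under Assumption A, $\sigma:=\sigma_{\mathcal E}$ is a Choquet function.*

*Proof.* If $(p,q)\ne(1,\infty)$, a pair is forced whenever some $S\ne0$ satisfies
$$\langle S,Y_1\rangle=\|S\|_p\|Y_1\|_{p'},\qquad\langle S,Y_2\rangle=\|S\|_q\|Y_2\|_{q'}. \tag{8}$$
Indeed, in any solution of (7), both $X_1$ and $X_2$ must then maximize $\langle S,\cdot\rangle$ on their balls. At least one of these balls is strictly convex. We distinguish two cases.

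(a) Suppose that $p=1$ or $q=\infty$. For $Y\succeq0$ and $0<s<\lambda_1(Y)$, put
$$Y_2=[Y-sI]_+,\qquad Y_1=Y-Y_2.$$
We claim that this pair is forced. If $p>1$ and $q=\infty$, then (8) holds with $S=Y_1^{p'-1}$. If $p=1$ and $q<\infty$, it holds with $S=Y_2^{q'-1}$.

If $(p,q)=(1,\infty)$, take a solution of (7) and put $P=P_s(Y)$. From $X_1\preceq sI$ we get $PX_2P\succeq Y_2$. On the other hand,
$$\langle P,X_2\rangle\le\|X_2\|_1\le\operatorname{tr}Y_2.$$
Hence $PX_2P=Y_2$ and $\langle P,X_2\rangle=\|X_2\|_1$. The latter equality forces $X_2\succeq0$ and $X_2=PX_2P$. This proves the claim.

Now take $s$ to be the least positive eigenvalue of $Y$, so that $Y_1=sP_0(Y)$. Lemma 5 and induction on the number of distinct positive eigenvalues give (3).

(b) Suppose that $1<p<q<\infty$, and put $\theta=(p-1)/(q-1)\in(0,1)$. For $0\ne X\succeq0$ and $\epsilon>0$, the pair $(\epsilon X^\theta,X)$ satisfies (8) with $S=X^{1/(q-1)}$. Therefore
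$$\sigma(X+\epsilon X^\theta)=\sigma(X)+\epsilon\sigma(X^\theta). \tag{9}$$

If $\sigma(Y)=\infty$, then (3) follows from sublinearity, and if $Y=0$ it is trivial. Otherwise, let $\mathcal T$ be the smallest face of the closed cone $\operatorname{epi}\sigma$ that contains $(Y,\sigma(Y))$. We argue by induction on $\dim\mathcal T$.

The point $(Y,\sigma(Y))$ lies in the relative interior of $\mathcal T$, so $\mathcal T$ lies in the graph of $\sigma$. The projection onto $\mathcal V$ is therefore injective on $\mathcal T-\mathcal T$. It maps $\mathcal T$ onto a closed convex cone $\mathcal T_0\subseteq\mathcal V_+$ on which $\sigma$ is linear.

For $X\in\mathcal T_0$, solve $X_\epsilon+\epsilon X_\epsilon^\theta=X$ with $X_\epsilon\succeq0$. Since $\mathcal T$ is a face, (9) gives $X_\epsilon^\theta\in\mathcal T_0$. Letting $\epsilon\to0$ gives $X^\theta\in\mathcal T_0$. Consequently,
$$R:=P_0(Y)=\lim_{k\to\infty}Y^{\theta^k}\in\mathcal T_0.$$

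Let $s$ be maximal with $Y':=Y-sR\in\mathcal T_0$. Then $Y'$ lies on the relative boundary of $\mathcal T_0$, so it satisfies (3) by induction. Moreover, $P_t(Y)=R$ for $0\le t<s$, and $P_t(Y)=P_{t-s}(Y')$ for $t\ge s$. Since $\sigma(Y)=s\sigma(R)+\sigma(Y')$, equation (3) holds for $Y$. ∎

In the opposite direction, the Choquet property makes the Frobenius-least element minimal in the sense of majorization. This is the matrix form of the argument for base polyhedra in [7, 8].

**Lemma 7.** *Let $\sigma_{\mathcal E}$ be a Choquet function, and let $S$ be the Frobenius-least element of $A-\mathcal E$. If $S\succeq0$, then*
$$\sum_{j\le k}\lambda_j(S)\le\sum_{j\le k}\lambda_j(S')\qquad\text{for all }S'\in A-\mathcal E\text{ and }k\le\operatorname{rank}S. \tag{10}$$

*Proof.* Put $Z=A-S$. The optimality condition for the projection is $\langle S,Z\rangle=\sigma_{\mathcal E}(S)$. For $P=P_t(S)$ with $t\ge0$, we have $\langle P,Z\rangle\le\sigma_{\mathcal E}(P)$. By (3), the two sides have the same integral over $t$, so they are equal. Hence $\langle P,S\rangle\le\langle P,S'\rangle$.

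Ky Fan's maximum principle now gives (10) for $k=\operatorname{rank}P$. Between consecutive such values of $k$, the left side of (10) is affine in $k$ and the right side is concave. ∎

**Theorem 8.** *The following statements are equivalent.*

(a) *$G$ is norm-independent.*

(b) *$\mathcal D$ is convex, and there are two distinct Schatten norms that have a common least shift for every $A\in\mathcal V$.*

(c) *$\mathcal D$ is convex, and $\sigma_{\mathcal D}$ is a Choquet function.*

*Proof.* For (a)⇒(b), only convexity needs proof. We follow [13, Thm. 2.14]. Let $S$ be least in all unitarily invariant norms, and let $S'$ be Frobenius-least. Their nonincreasing vectors of singular values $s,s'$ have equal length, and $s$ is weakly majorized by $s'$. Summation by parts gives $s^T(s'-s)\ge0$, so
$$0=|s'|^2-|s|^2\ge|s'-s|^2.$$
Thus $S'$ is also least in all these norms, and $S'=S$. Every point of $\mathcal V$ therefore has a unique nearest point in $\mathcal D$. By the Bunt–Motzkin theorem [21, Sect. 9.2], $\mathcal D$ is convex.

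Lemma 6 gives (b)⇒(c).

Under (c), the Frobenius-least shift $S$ is unique. It is normal to $\mathcal D$, so $S\succeq0$. By (10), it is least in every Ky Fan norm, and hence in every unitarily invariant norm. ∎

Suppose that $\mathcal D$ is convex, as it is when $\Omega$ is convex and $G$ is convex in the order $\preceq$. If $G$ is not norm-independent, then for *each* pair $p\ne q$ there is a nonempty set of matrices $A$ with no common least shift. This set is open, because it is where the continuous function $d-d_1-d_2$ of Lemma 5 is positive.

For such $A$, the two versions of problem (2) have no common feasible point. Indeed, a common feasible point $x$ would give the common least shift $[G(x)+A]_+$.

## 5 Classification

We now prove the converse of Lemma 4. Until Theorem 15, $\sigma$ is a closed Choquet function, and
$$\mathcal C:=\operatorname{dom}\sigma,\qquad\mathcal J:=\mathcal C-\mathcal C,\qquad\mathcal P:=\{P\in\mathcal C:P\text{ is a projection}\}.$$
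By (3), a matrix $Y\in\mathcal V_+$ belongs to $\mathcal C$ if and only if $P_t(Y)\in\mathcal P$ for all $t\ge0$.

**Lemma 9.** *The space $\mathcal J$ is a Jordan algebra. The set $\mathcal P$ is closed under meets and joins and contains the unit of $\mathcal J$.*

*Proof.* For $Y\in\mathcal C$, we have $Y^2=\int_0^\infty2tP_t(Y)\,dt\in\mathcal C$. For $X,Y\in\mathcal C$, it follows that
$$(X-Y)^2=2X^2+2Y^2-(X+Y)^2\in\mathcal J.$$
Next, $P\vee Q=P_0(P+Q)$, and $P\wedge Q=P_t(P+Q)$ for $t$ slightly below $2$. In finite dimension, arbitrary meets and joins reduce to finite ones. The join of all of $\mathcal P$ is the unit, since $\mathcal P$ spans $\mathcal J$. ∎

For a factor $\mathcal J_i$, let $\Lambda_i:=\{P_i:P\in\mathcal P\}$. This set spans $\mathcal J_i$ and contains $0$ and $E_i$. The following lemma shows that a proper component of a member of $\mathcal P$ can be replaced by any member of $\Lambda_i$.

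**Lemma 10.** *Let $r_i\ge2$. There is $W\in\mathcal P$ with $E_iW=0$ such that the set $\mathcal R_i:=\{R\in\mathcal P:E_iR=0,\ R\succeq W\}$ has the following properties.*

(a) *If $P\in\mathcal P$ and $P_i$ is proper, then $P-P_i\in\mathcal R_i$.*

(b) *If $R\in\mathcal R_i$ and $Q\in\Lambda_i$, then $R+Q\in\mathcal P$.*

*Proof.* Write $P'=P-P_i$. Call $P$ *good* if $P_i$ is proper and $P=P_t(Y)$ for some $t\ge0$ and some $Y$ in the interior of $\mathcal C$ relative to $\mathcal J$.

Every $P\in\mathcal P$ with $P_i$ proper is a limit of good projections, namely of $P_{1/2}(P+\epsilon Y)$ with $Y$ interior and $\epsilon\to0$. Such $P$ exist because $\Lambda_i$ spans $\mathcal J_i$.

Let $P=P_t(Y)$ be good, and let $\Gamma_i$ act trivially on the other factors. For $\gamma\in\Gamma_i$ near the identity, we have $\gamma Y\in\mathcal C$, and hence $P'+\gamma P_i\in\mathcal P$.

The join of these projections $\gamma P_i$ is $E_i$. Otherwise, some nonzero projection $Q\in\mathcal J_i$ would make the analytic function $\gamma\mapsto\langle Q,\gamma P_i\rangle$ vanish near the identity. It would then vanish on all of $\Gamma_i$, contradicting transitivity on frames. The same argument applied to $E_i-P_i$ shows that the meet of the $\gamma P_i$ is $0$. By Lemma 9, both $P'$ and $P'+E_i$ belong to $\mathcal P$.

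Let $W$ and $\overline W$ be the meet and the join of the $P'$ over all good $P$. Then $W$, $W+E_i$ and $\overline W$ belong to $\mathcal P$. For any $P\in\mathcal P$ with $P_i$ proper, passing to the limit gives $W\preceq P'\preceq\overline W$. Therefore
$$P'=P\wedge\overline W\in\mathcal P,\qquad W+P_i=P\wedge(W+E_i)\in\mathcal P.$$
The first relation proves (a). The second shows that $W+Q\in\mathcal P$ for all $Q\in\Lambda_i$. Then (b) follows from $R+Q=R\vee(W+Q)$. ∎

Put
$$\mathcal K_i:=\{Y_i:Y\in\mathcal C\}+\mathbb RE_i.$$
This convex cone has nonempty interior in $\mathcal J_i$. It consists of the elements whose layers relative to $E_i$ all lie in $\Lambda_i$. In rank at least three, it imposes no restriction.

**Lemma 11.** *If $r_i\ge3$, then $\mathcal K_i=\mathcal J_i$. In particular, $\Lambda_i$ contains every projection of $\mathcal J_i$.*

*Proof.* We identify $\mathcal J_i$ with an algebra of Hermitian matrices. We first show that every layer $Q$ of an interior point $Y$ of $\mathcal K_i$ is itself interior.

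Suppose not. Then there is a Hermitian $X\ne0$ such that $\operatorname{Re}\operatorname{tr}(X\,\cdot)$ is nonnegative on $\mathcal K_i$ and vanishes at $Q$ and at $E_i$. Take unit vectors $a\in\operatorname{range}Q$ and $b\in\ker Q$. A rotation through a small angle $\theta$ in their plane keeps $Y$ in $\mathcal K_i$, and so keeps $Q$ in $\Lambda_i$. Thus
$$\sin^2\theta\,(b^*Xb-a^*Xa)+\sin2\theta\,\operatorname{Re}(a^*Xb)\ge0\qquad\text{for small }|\theta|.$$
It follows that $\operatorname{Re}(a^*Xb)=0$ and $a^*Xa\le b^*Xb$ for all such $a,b$. So $X$ is block diagonal, and no eigenvalue on $\operatorname{range}Q$ exceeds any eigenvalue on $\ker Q$. Both blocks have trace zero. This gives $X=0$, a contradiction.

In particular, some proper projection $Q$ is interior. Any proper $Q'$ comparable with $Q$ is a layer of $Q+\epsilon Q'$, and so is interior too. Since $r_i\ge3$, any two minimal projections lie below a common proper projection. Repeating the last step therefore reaches all proper projections. ∎

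We turn from the domain of $\sigma$ to its values. The source of rigidity is the following observation.

**Lemma 12.** *Let $g$ be a sublinear function on a Euclidean space, $H$ a point, and $Q(t)$, $0\le t\le1$, a piecewise $C^1$ path. Suppose that, for all $t$, the points $Q(t)$ and $Q(t)+H$ are interior to $\operatorname{dom}g$ and*
$$g(2Q(t)+H)=g(Q(t))+g(Q(t)+H).$$
*Then $g(Q(t)+H)-g(Q(t))$ is constant.*

*Proof.* Both $g(Q(t))$ and $g(Q(t)+H)$ are Lipschitz in $t$. Fix $t\in(0,1)$ at which they and the path are differentiable. Let $Z$ be a subgradient of $g$ at the interior point $2Q(t)+H$.

Then $\langle Z,\cdot\rangle\le g$, with equality at $2Q(t)+H$. By the hypothesis, equality also holds at $Q(t)$ and at $Q(t)+H$. Both derivatives therefore equal $\langle Z,\dot Q(t)\rangle$. The difference thus has derivative zero almost everywhere. ∎

To apply this lemma, take distinct $R\preceq T$ in $\mathcal P$ and put $H=T-R$. For $Y=HYH\in\mathcal J$, define
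$$\sigma_{R,T}(Y):=\sigma\big(a(R+T)+Y\big)-\sigma\big(a(R+T)\big),\qquad a>\|Y\|_\infty.$$
If $Y$ is written as in (4), then
$$a(R+T)+Y=(a+c_0)T+\sum_{j\ge1}c_j(R+Q_j)+\Big(a-\sum_{j\ge0}c_j\Big)R.$$
This is a positive combination of a chain, so (3) gives
$$\sigma_{R,T}(Y)=c_0\big(\sigma(T)-\sigma(R)\big)+\sum_{j\ge1}c_j\big(\sigma(R+Q_j)-\sigma(R)\big). \tag{11}$$
Hence $\sigma_{R,T}$ does not depend on $a$, is positively homogeneous, and is additive on chains of projections. It is closed and convex because, on each ball, it is a translate of $\sigma$ up to a constant.

For $R\in\mathcal R_i$, write $g_R:=\sigma_{R,R+E_i}$. This function is defined on $\mathcal J_i$, and its domain is $\mathcal K_i$ by Lemma 10(b). For projections $Q\in\mathcal J_i$, all $Y\in\mathcal J_i$ and all $c\in\mathbb R$,
$$g_R(Q)=\sigma(R+Q)-\sigma(R),\qquad g_R(Y+cE_i)=g_R(Y)+c\,g_R(E_i). \tag{12}$$

The next lemma says that different factors interact only through ranks. In it and in Lemma 14, $W$ is the projection of Lemma 10.

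**Lemma 13.** *Let $r_i\ge2$ and fix $R\in\mathcal R_i$.*

(a) *If $r_i\ge3$, then for projections $Q\in\mathcal J_i$ the difference $g_R(Q)-g_W(Q)$ depends only on $\operatorname{rk}Q$.*

(b) *If $r_i=2$, there is $c(R)\in\mathbb R$ such that $g_R(y)=g_W(y)+c(R)\|y\|_2$ for all $y\in\mathcal J_i^0$.*

*Proof.* We may assume $H:=R-W\ne0$. Let $g$ be the restriction of $\sigma_{W,R+E_i}$ to $\mathcal J_i\oplus\mathbb RH$. For $Y\in\mathcal K_i$, every layer of $Y+sH$ relative to $E_i+H$ has the form $Q$ or $Q+H$ with $Q\in\Lambda_i$. By Lemma 10(b) and (11), $g$ is finite on $\mathcal K_i+\mathbb RH$.

Lemma 12 now shows that
$$g(Q+H)-g(Q)=\sigma(R+Q)-\sigma(W+Q)$$
is constant along piecewise $C^1$ paths of projections in the interior of $\mathcal K_i$. By (12), so is $g_R(Q)-g_W(Q)$. Lemma 11 and the connectedness of Grassmannians give (a).

Let $r_i=2$. The proper projections in the interior of $\mathcal K_i$ correspond to the intersection of a sphere with an open convex cone in $\mathcal J_i^0$. This intersection is connected by such paths because $\dim\mathcal J_i^0\ge2$. By (12) and homogeneity, (b) holds on the interior of $\mathcal K_i\cap\mathcal J_i^0$.

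Closed convex functions are continuous along segments in their domains, so (b) extends to all of $\mathcal K_i\cap\mathcal J_i^0$. Outside this set, both sides are infinite. ∎

Within a factor of rank at least three, only a linear function can distinguish projections of equal rank.

**Lemma 14.** *If $r_i\ge3$, there is $Z_i\in\mathcal J_i$ such that, for projections $Q\in\mathcal J_i$, the value $g_W(Q)-\langle Z_i,Q\rangle$ depends only on $\operatorname{rk}Q$.*

*Proof.* By Lemma 11, $g:=g_W$ is finite on $\mathcal J_i$, and hence Lipschitz. Fix a minimal projection $u$ and $1\le k\le r_i$. The projections $Q$ orthogonal to $u$ with $\operatorname{rk}Q=k-1$ form a Grassmannian. By Lemma 12, the number
$$\psi_k(u):=g(Q+u)-g(Q)$$
does not depend on the choice of $Q$. The functions $\psi_k$ are bounded. For every ordered frame, telescoping gives
$$\psi_1(u_1)+\dots+\psi_{r_i}(u_{r_i})=g(E_i).$$

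Interchanging $u_1$ and $u_k$ shows that $\psi_k-\psi_1$ takes equal values on orthogonal minimal projections. Since $r_i\ge3$, any two minimal projections are orthogonal to a common third one. Thus $\psi_k-\psi_1$ is a constant $\beta_k$.

Consequently $\psi_1$ has the same sum over all frames. Gleason's theorem gives $\psi_1(u)=\langle Z_i,u\rangle$. Telescoping once more, we obtain $g(Q)=\langle Z_i,Q\rangle+\sum_{k\le\operatorname{rk}Q}\beta_k$. ∎

We can now prove the main result.

**Theorem 15.** *The closed Choquet functions on $\mathcal V$ are exactly the functions of standard form. Consequently, $G$ is norm-independent if and only if $\mathcal D$ is convex and $\sigma_{\mathcal D}$ has the form (6).*

*Proof.* By Lemma 4 and Theorem 8, it suffices to put a closed Choquet function $\sigma$ into standard form.

*Step 1: the terms belonging to single factors.* Let $r_i=2$. Choose linearly independent $y,y'\in\mathcal K_i\cap\mathcal J_i^0$. By Lemma 13(b) and the subadditivity of $g_R$,
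$$c(R)\big(\|y\|_2+\|y'\|_2-\|y+y'\|_2\big)\ge g_W(y+y')-g_W(y)-g_W(y').$$
Hence $c_*:=\inf_{R\in\mathcal R_i}c(R)$ is finite. Put $\kappa_i:=g_W+c_*\|\cdot\|_2$ on $\mathcal J_i^0$. This function is closed. It is sublinear as a pointwise limit of functions $g_R$, and $\kappa_i\le g_R$ on $\mathcal J_i^0$ for every $R\in\mathcal R_i$.

For $Y\in\mathcal J_i$, define
$$\varphi_i(Y):=\begin{cases}0,&r_i=1,\\ \kappa_i(Y^0),&r_i=2,\\ \langle Z_i,Y\rangle,&r_i\ge3.\end{cases}$$
A projection $Q\in\mathcal J_i$ satisfies $\varphi_i(Q)<\infty$ exactly when $Q\in\Lambda_i$.

*Step 2: the remainder depends only on ranks.* Let $P\in\mathcal P$, and replace $P_i$ by another member of $\Lambda_i$ of the same rank. Then $P_i$ is proper, so the result lies in $\mathcal P$ by Lemma 10. By (12) and Lemmas 13 and 14, the value of $\sigma(P)-\sum_j\varphi_j(P_j)$ does not change.

This value is therefore a function $F(\alpha)$ of the rank vector $\alpha=(\operatorname{rk}P_1,\dots,\operatorname{rk}P_\ell)$. Put $F(\alpha)=+\infty$ for rank vectors that do not occur in $\mathcal P$. Then
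$$\sigma(P)=F(\operatorname{rk}P_1,\dots,\operatorname{rk}P_\ell)+\sum_i\varphi_i(P_i) \tag{13}$$
holds for every projection $P\in\mathcal J$. Indeed, if the right side is finite, successive replacements show that $P\in\mathcal P$.

Regard $F$ as a set function by putting $F(U):=F(|U\cap N_1|,\dots,|U\cap N_\ell|)$. Substituting (13) into (3) gives (6), with $Z_0=\sum_{r_i\ge3}Z_i$. Clearly $F(\emptyset)=0$, and $F(N)<\infty$ by Lemma 9. It remains to prove submodularity.

*Step 3: two inequalities for $F$.* In each $\Lambda_i$, choose a chain with one projection of each rank. This is possible by Lemma 11 if $r_i\ge3$, and is immediate otherwise. Let $P(\alpha)$ be the projection assembled from these chains with rank vector $\alpha$. With $\wedge,\vee$ denoting componentwise minimum and maximum,
$$P(\alpha)+P(\beta)=P(\alpha\wedge\beta)+P(\alpha\vee\beta).$$
Suppose that $F(\alpha)$ and $F(\beta)$ are finite. Apply sublinearity to the left side and (3) to the right side. The terms $\varphi_i$ in (13) cancel, and we get
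$$F(\alpha\wedge\beta)+F(\alpha\vee\beta)\le F(\alpha)+F(\beta). \tag{14}$$

Next, suppose that $F(\alpha)<\infty$ and $0<\alpha_i<r_i$. Put $R=P(\alpha)-P(\alpha)_i\in\mathcal R_i$. By Lemma 10, $F$ stays finite when $\alpha_i$ varies over $0,\dots,r_i$. We claim that $F$ is concave along this line.

If $r_i\ge3$, take a projection $Q$ and minimal projections $u,u'$ in $\mathcal J_i$, all mutually orthogonal. As above,
$$\sigma(R+Q)+\sigma(R+Q+u+u')\le\sigma(R+Q+u)+\sigma(R+Q+u').$$
The linear term $\varphi_i$ cancels, which gives concavity. If $r_i=2$, let $e_i$ be the $i$th unit vector and $Q=P(\alpha)_i$. Then (12) and (13) give
$$2F(\alpha)-F(\alpha-e_i)-F(\alpha+e_i)=2\big(g_R(Q^0)-\kappa_i(Q^0)\big)\ge0.$$

*Step 4: submodularity.* Let $U,U'\subseteq N$ have count vectors $\alpha,\beta$ at which $F$ is finite. The count vectors of $U\cap U'$ and $U\cup U'$ are reached from $(\alpha\wedge\beta,\alpha\vee\beta)$ by steps
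$$(\xi,\eta)\longmapsto(\xi-e_i,\eta+e_i),\qquad\text{where }\xi\le\eta\text{ and }0<\xi_i\le\eta_i<r_i.$$
By Step 3, $F$ remains finite during these steps. Let $\eta'$ be $\eta$ with its $i$th entry replaced by $\xi_i$. Concavity, followed by (14) for $\xi$ and $\eta'-e_i$, gives
$$F(\eta+e_i)-F(\eta)\le F(\eta')-F(\eta'-e_i)\le F(\xi)-F(\xi-e_i).$$
So no step increases $F(\xi)+F(\eta)$. Together with (14), this proves that $F$ is submodular. ∎

For a linear matrix inequality, only the Jordan algebra remains. Sufficiency in the next result is related to the positivity of the projection onto a Jordan algebra, which underlies the dimension reduction of Permenter and Parrilo [22].

**Corollary 16.** *Let $\Omega=\mathbb R^n$ and $G(x)=G_0+\sum_jx_jG_j$. Let $\mathcal J$ be the span of the cone of Farkas multipliers*
$$\mathcal C=\{Y\in\mathcal V_+:\langle Y,G_j\rangle=0,\ j=1,\dots,n\}.$$
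*Then $G$ is norm-independent if and only if $\mathcal J$ is closed under squaring. In that case the common least shift is $[\Pi_{\mathcal J}(G_0+A)]_+$, where $\Pi_{\mathcal J}$ is the orthogonal projection of $\mathcal V$ onto $\mathcal J$.*

*Proof.* The set $\mathcal D$ is convex, and $\sigma_{\mathcal D}=-\langle G_0,\cdot\rangle$ on its domain $\mathcal C=\mathcal J\cap\mathcal V_+$. Necessity follows from Theorem 8 and Lemma 9. Sufficiency follows from Theorem 15 with $F=0$ and $\kappa_i=0$.

By Moreau's decomposition, the Frobenius-least shift is the projection of $G_0+A$ onto $\mathcal C$. This is the stated matrix because $\mathcal J$ is closed under taking positive parts. ∎

On a compact domain, we can also draw a conclusion when the common least shift is not unique.

**Corollary 17.** *Let $\mathcal V=\mathcal S^m$ with $m\ge3$, let $\Omega$ be compact, and let $G$ be continuous. Suppose that, for every $A$, at least one shift is least in all unitarily invariant norms. Then there are $Z_0\in\mathcal S^m$ and $b_1\ge\dots\ge b_m$ such that*
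$$\operatorname{conv}\mathcal D=\Big\{Z:\ \sum_{j\le k}\lambda_j(Z-Z_0)\le\sum_{j\le k}b_j,\quad k=1,\dots,m\Big\}. \tag{15}$$
*Suppose also that $G$ is Lipschitz and that no $x_0\in\Omega$ satisfies $G(x_0)\preceq G(x)$ for all $x\in\Omega$. Then $n\ge m-1$. If, in addition, $G$ is norm-independent, then $n\ge m(m+1)/2-1$.*

*Proof.* Let $Y\succ0$ have simple eigenvalues, and let $Q_k$ project onto its first $k$ eigenvectors. For large $t$, we have $tY+G(x)\succ0$ on $\Omega$. By the hypothesis with $A=tY$, one point $x_t$ minimizes all the functions
$$\sum_{j\le k}\lambda_j(tY+G(x))=t\langle Q_k,Y\rangle+\langle Q_k,G(x)\rangle+O(1/t),\qquad k=1,\dots,m.$$
The error is uniform in $x$. A cluster point of $x_t$ therefore minimizes all the functions $\langle Q_k,G(\cdot)\rangle$. Hence $\sigma_{\mathcal D}$ is additive on the chain $(Q_k)$. Every maximal chain arises in this way, so $\sigma_{\mathcal D}$ is a Choquet function.

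Its domain is $\mathcal S^m_+$. Thus $\mathcal J=\mathcal S^m$ in Theorem 15, and $F$ is a finite concave function of cardinality. If $b_j$ are its increments, then
$$\sigma_{\mathcal D}(Y)=\langle Z_0,Y\rangle+\sum_jb_j\lambda_j(Y),\qquad Y\succeq0. \tag{16}$$
The set $\operatorname{conv}\mathcal D$ is closed. By (3), it is cut out by the inequalities $\langle P,Z\rangle\le\sigma_{\mathcal D}(P)$ for projections $P$. These inequalities are (15).

Let $\mathcal O$ be the set of symmetric matrices with spectrum $b$. The function (16) is differentiable at positive definite matrices with simple eigenvalues, and its gradients there fill $Z_0+\mathcal O$. Each maximizer of $\langle Y,\cdot\rangle$ over $-G(\Omega)$ is a subgradient. Hence $Z_0+\mathcal O\subseteq-G(\Omega)$.

If $b$ is constant, then $G(x_0)=-Z_0-b_1I$ for some $x_0$, and (15) gives $G(x_0)\preceq G(x)$ for all $x$. Otherwise $\dim\mathcal O\ge m-1$. Lipschitz maps do not increase Hausdorff dimension, so $n\ge m-1$.

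If $G$ is norm-independent, then $\mathcal D$ is convex and contains $Z_0+\operatorname{conv}\mathcal O$. These matrices have maximal trace in $\mathcal D$, so they belong to $-G(\Omega)$. The orthogonal group acts irreducibly on the traceless symmetric matrices. For nonconstant $b$, this gives $\dim\operatorname{conv}\mathcal O=m(m+1)/2-1$. ∎

The last consequence extends [10, Prop. 2.5] from compact sets of vectors to closed convex sets of matrices.

**Corollary 18.** *Let $\mathcal E\subseteq\mathcal V$ be nonempty, closed and convex. The following statements are equivalent.*

(a) *For every $A\in\mathcal V$, some element of $A-\mathcal E$ has a spectrum majorized by the spectra of all the others.*

(b) *The trace is constant on $\mathcal E$, and $\sigma_{\mathcal E}$ has standard form.*

*Proof.* Majorization requires equal traces and implies the inequality in every Schatten norm. So (a) implies (b) by Lemma 6 and Theorem 15.

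Under (b), adding $cI$ to $A$ adds $cI$ to the Frobenius-least element of $A-\mathcal E$. We may therefore assume that this element is positive definite. Lemmas 4 and 7 then give (a). ∎

Table 1 collects the criteria.

**Table 1.** Summary of the classification

| Setting | $G$ is norm-independent if and only if | Reference |
|---|---|---|
| General | $\mathcal D$ is convex and $\sigma_{\mathcal D}$ has the form (6) | Theorem 15 |
| $\mathcal D$ convex | two fixed Schatten norms have a common least shift for every $A$ | Theorem 8 |
| $G$ affine, $\Omega=\mathbb R^n$ | the Farkas multipliers span a Jordan algebra | Corollary 16 |
| One block, $m\ge3$, $\Omega$ compact, $G$ continuous | $\mathcal D$ is a set of the form (15) | Theorem 15, Corollary 17 |

## 6 Examples

The first example comes from the second test problem of [6]. On the line $x_2=0$, the conflicting constraints are
$$\tfrac12(x_1+1)\le0,\qquad-x_1\le0.$$
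Their Farkas multipliers are the nonnegative multiples of $\operatorname{diag}(2,1)$, whose span is not closed under squaring. Accordingly, the $\ell_1$-, $\ell_2$- and $\ell_\infty$-norms select $x_1=0$, $-1/5$ and $-1/3$. If the first constraint is multiplied by two, the multipliers span $\mathbb RI$, and $x_1=-1/2$ is least violating in every symmetric norm.

The second example is the Lyapunov inequality
$$M^TX+XM+A\preceq0,\qquad X\in\mathcal S^m,$$
with $M$ skew-symmetric. Its multipliers span the symmetric matrices that commute with $M$. These form a Jordan algebra, so the constraint is norm-independent. Repeated nonzero eigenvalues of $M$ produce complex Hermitian factors, although the data are real.

The third example is semidefinite completion. The diagonal and the entries on the edges of a graph are prescribed, and the remaining entries are free. The multipliers span all symmetric matrices supported on the prescribed positions. This space is closed under squaring exactly when the graph is a disjoint union of cliques. For every other graph, chordal or not, any two Schatten norms disagree for some data.

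The fourth example separates order two from order three. Let $\Omega=[0,1]$. In $\mathcal S^2$, the constraint $G(x)=x\operatorname{diag}(1,-1)$ is norm-independent, because $\sigma_{\mathcal D}(Y)=\max\{0,Y_{22}-Y_{11}\}$ is a term $\kappa(Y^0)$. In $\mathcal S^3$, the constraint $G(x)=x\operatorname{diag}(1,-1,0)$ is not, by Corollary 17. For an explicit instance, choose $A$ so that
$$G(x)+A=\begin{pmatrix}3+x&0&3\\0&4-x&0\\3&0&3\end{pmatrix}\succeq0.$$
The Frobenius norm is least only at $x=1/2$. The spectral norm is $(6+x+\sqrt{x^2+36})/2$, which is least only at $x=0$.

Finally, both bounds in Corollary 17 are attained. Let $G$ parametrize the set $\{X\succeq0:\operatorname{tr}X=1\}$ affinely by $m(m+1)/2-1$ variables. Then $\mathcal D$ is convex and $\sigma_{\mathcal D}(Y)=-\lambda_m(Y)$ has standard form, so $G$ is norm-independent.

For the other bound, let $G(x)=u(x)u(x)^T$, where $u$ parametrizes the unit sphere by $m-1$ angles. By Lidskii's theorem, the spectrum of $A+uu^T$ is least in the majorization order when $u$ is an eigenvector for $\lambda_m(A)$. Its positive part is then a least shift in all unitarily invariant norms. In both examples $G$ is nonconstant with constant trace, so it has no least value in the order $\preceq$.

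## 7 Concluding remarks

We have determined when the problem with least constraint violation can be posed without choosing a norm. For convex constraints, this happens exactly when the Frobenius-least shift of Dai and Zhang is always least in the spectral measure of Fu and Chen as well. All such constraints are described by the standard form (6). For every other convex constraint, the two shifted problems have disjoint feasible sets for a nonempty open set of constant terms, whatever the objective.

Two cases are not covered. We have treated equalities as hard constraints, and shifting them too would require a signed version of (3). Also, when $\mathcal D$ is nonconvex and common least shifts exist without being unique, Corollary 17 determines only $\operatorname{conv}\mathcal D$. We do not know whether $\mathcal D$ itself must then be a translate of an orthogonally invariant set.

## References

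1. R. H. Byrd, F. E. Curtis, J. Nocedal, Infeasibility detection and SQP methods for nonlinear optimization. *SIAM J. Optim.* 20 (2010).
2. J. V. Burke, F. E. Curtis, H. Wang, A sequential quadratic optimization algorithm with rapid infeasibility detection. *SIAM J. Optim.* 24 (2014).
3. A. Chiche, J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *J. Convex Anal.* 23 (2016).
4. Y.-H. Dai, L. Zhang, Optimization with least constraint violation. arXiv:2010.02493.
5. Y.-H. Dai, L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. arXiv:2111.06194.
6. W. Fu, Z. Chen, A globally convergent SQP-type method with least constraint violation for nonlinear semidefinite programming. arXiv:2302.04567.
7. S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5 (1980).
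8. A. Tamir, Least majorized elements and generalized polymatroids. *Math. Oper. Res.* 20 (1995).
9. N. Kruglyak, E. Setterqvist, Discrete taut strings and real interpolation. *J. Funct. Anal.* 270 (2016).
10. C. Kirisits, E. Setterqvist, O. Scherzer, Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514.
11. L. Mirsky, Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11 (1960).
12. R. T. Wang, Matrix nearness problems via Lie algebra. arXiv:2611.28046.
13. V. Noferini, F. Poloni, Matrix nearness problems revisited. arXiv:2610.40313.
14. R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
15. R. Bhatia, *Matrix Analysis*. Springer, 1997.
16. S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci, L. Montrucchio, Commutativity, comonotonicity, and Choquet integration of self-adjoint operators. *Rev. Math. Phys.* 30 (2018).
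17. J. Faraut, A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.
18. A. M. Gleason, Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.* 6 (1957).
19. V. Moretti, M. Oppio, The correct formulation of Gleason's theorem in quaternionic Hilbert spaces. *Ann. Henri Poincaré* 19 (2018).
20. S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.
21. J. M. Borwein, A. S. Lewis, *Convex Analysis and Nonlinear Optimization*, 2nd ed. Springer, 2006.
22. F. Permenter, P. A. Parrilo, Dimension reduction for semidefinite programs via Jordan algebras. *Math. Program.* 181 (2020).
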